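# THE RISK INFLATION OF MAP ESTIMATION UNDER SPIKE AND SLAB PRIORS

Claude

*Autonomous unpublished manuscript*

We determine how much prediction accuracy is lost when the posterior mean under a Gaussian spike and slab prior is replaced by the joint posterior mode, an $l_0$ plus squared $l_2$ penalized estimator. The noise variance is known, risks are averaged over the prior, and the $p$ covariates have inclusion probability $\kappa\in[1/p,1/2]$. For fixed $\kappa$ and fixed $l_0$ weight $\rho>0$, the largest ratio of the two risks over all designs is $(c_*+o(1))\sqrt{\kappa\rho p}$ as $p\to\infty$, where $c_*\approx0.53$ is explicit. We also find the exact order of what can be gained by changing the penalty, provided that the objective is minimized globally. If the slab term is kept and the $l_0$ term is replaced by any nondecreasing coordinatewise penalty, the best ratio for the least favorable $\kappa$ has order $p^{1/3}$. If the slab term may also be changed, the best ratio has order $\min\{1/\kappa,\log p\}$. These two lower bounds allow tuning by an oracle and hold on designs whose columns have equal norms.

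**1. Introduction.** Suppose that the data follow the linear model

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathrm{Normal}(0,\sigma^2I_n),\tag{1.1}$$

where $X$ is a fixed $n\times p$ matrix. The coefficients are independent of one another and of $\varepsilon$. Each is drawn from $\mathrm{Normal}(0,\sigma^2/\lambda)$ with probability $\kappa$ and is zero otherwise. To avoid posterior simulation, Yen [14] proposed maximizing the joint posterior density of the coefficients and their inclusion indicators. For fixed $\sigma^2$, this maximum a posteriori (MAP) estimator is

$$\widehat\beta_\rho\in\arg\min_b\big\{\|y-Xb\|_2^2+\lambda\|b\|_2^2+\rho\sigma^2\|b\|_0\big\},\tag{1.2}$$

with $\rho=\log\{2\pi\sigma^2(1-\kappa)^2/(\lambda\kappa^2)\}$. He approximated the $l_0$ norm by a log-sum function, minimized the result by majorization–minimization, and selected $\rho$ from a grid. His Theorem 5.3 bounds the squared estimation error by a quantity of order $p/n$ when the eigenvalues of $X^TX/n$ are bounded above and below.

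We ask how close this approach can come to the posterior calculation that it replaces. We let the prior be correct and the optimization be exact, and we put no condition on $X$. Borrowing a term from Foster and George [7], we call the largest ratio of the prediction risk to the Bayes risk the *risk inflation*. For orthogonal designs, Turek et al. [12] obtained logarithmic bounds on a ratio of this kind. For general designs there are three different answers.

| Penalty | Risk inflation |
|---|---|
| (1.2), with $\kappa$ and $\rho>0$ fixed | $(c_*+o(1))\sqrt{\kappa\rho p}$ |
| Slab term kept, the rest optimized, least favorable $\kappa$ | order $p^{1/3}$ |
| Best nondecreasing coordinatewise penalty | order $\min\{1/\kappa,\log p\}$ |

The polynomial loss has a simple source. If $k$ equal columns share a total coefficient $t$, the penalty in (1.2) is at least $\lambda t^2/k+\rho\sigma^2k\ge2\sigma\sqrt{\lambda\rho}\,|t|$. The MAP estimator therefore soft-thresholds $t$, at a level that ignores how many such columns the prior expects to be active. Much of our work goes into showing that, for fixed $\kappa$ and $\rho$, no design is asymptotically worse than this one.

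Section 2 fixes notation. Section 3 treats the estimator (1.2), and Section 4 treats other penalties, including the log-sum function. Section 5 reviews related work and Section 6 concludes. Proofs are in the appendices.

**2. Notation.** Replacing $X$, $y$ and $\beta$ by $X/\sqrt\lambda$, $y/\sigma$ and $\sqrt\lambda\beta/\sigma$, we assume that $\sigma=\lambda=1$. Throughout, $1/p\le\kappa\le1/2$, and $s=\kappa p$ is the expected model size. We treat $\rho\ge0$ as a free parameter. Ties in minimization are broken by any measurable rule.

Let $x_j$ be the $j$th column of $X$, let $S$ be the support of $\beta$, and let $\mu=X\beta$. A design is *standardized* if its columns have equal norms. We write $\|\cdot\|$ for the $l_2$ norm, $g$ for a standard normal variable, and $c,C$ for positive absolute constants that may change from line to line.

The risk of an estimator is $R(\widehat\beta)=\mathbb E\|X\widehat\beta-\mu\|^2$, with the expectation taken over $\beta$ and $\varepsilon$. Its minimum $R^*$ is attained by the posterior mean. Define

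$$\mathcal I(\rho)=\sup_{n,\;X\ne0}R(\widehat\beta_\rho)/R^*.$$

For $T\subseteq\{1,\dots,p\}$, let

$$K_T=I_n+X_TX_T^T,\qquad h_j(T)=x_j^TK_{T\cup\{j\}}^{-1}x_j,\qquad d(T)=\operatorname{tr}(I_n-K_T^{-1})=\sum_{j\in T}h_j(T).$$

The function $d$ is increasing in $T$ and each $h_j$ is decreasing. Put $d_p=d(\{1,\dots,p\})$ and $D=\mathbb E\,d(S)$. The conditional covariance of $\mu$ given $(y,S)$ is $I_n-K_S^{-1}$. Hence $D$ is the risk of an oracle who knows $S$, and

$$D\le R^*.\tag{2.1}$$

We record three more facts. Since $h_j(S)$ is independent of the event $\{j\in S\}$,

$$D=\kappa\sum_{j=1}^p\mathbb E\,h_j(S)\ge\kappa d_p.\tag{2.2}$$

Harris's inequality [9] says that an increasing and a decreasing function of independent variables have nonpositive covariance. Applied to $|S\cup\{j\}|^{1/2}$ and $h_j(S)$, it gives

$$\mathbb E\big[d(S)\sqrt{|S|}\big]\le D\sqrt{s+1}.\tag{2.3}$$

Finally, if $d(T)<1/2$, every eigenvalue of $X_TX_T^T$ is below $1$. Thus

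$$\operatorname{tr}(X_TX_T^T)\le2d(T)\qquad\text{when }d(T)<1/2.\tag{2.4}$$

**3. The risk of the MAP estimator.** Our first result bounds the risk on every design in terms of the oracle risk.

THEOREM 3.1. *For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for every $X$ and every $\rho\ge0$,*

$$R(\widehat\beta_\rho)\le C_\eta\Big\{(1+\rho)D+\sqrt{\rho s}\,\min(D,\sqrt D)+\kappa^{-1}e^{-(1-\eta)\rho/2}D\Big\}.\tag{3.1}$$

The last term accounts for false selections. It involves $D/\kappa$ where a union bound over the columns would give $p$. Since $D\le s$, the choice $\rho=4\log(1/\kappa)$ always gives risk at most $Cs\log(1/\kappa)$, and (3.1) improves on this when $D\ll s$. The next theorem shows that every term is needed.

THEOREM 3.2. *For every $\rho\ge0$ and $\eta\in(0,1)$,*

$$c\big\{1+\rho+\sqrt{\rho s}+\kappa^{-1}e^{-\rho/2}\big\}\le\mathcal I(\rho)\le C_\eta\big\{1+\rho+\sqrt{\rho s}+\kappa^{-1}e^{-(1-\eta)\rho/2}\big\}.$$

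*Moreover, if $\rho\ge1$ and $m\le s$ divides $p$, there is a standardized design with $m$ rows for which $R^*\le m$ and $R(\widehat\beta_\rho)\ge c(\rho m+\sqrt{\rho sm})$.*

For example, fix $\kappa$ and $\rho\ge1$, take $m=\lfloor n^{3/4}\rfloor$ and $p=m^2$, and add $n-m$ zero rows. Then $R^*/n\to0$, while $R(\widehat\beta_\rho)/n\to\infty$.

When $\sqrt{\rho s}$ dominates $(1+\rho)/\kappa$, the leading constant can be found. Define

$$c_*=\max_{a>0}\frac{\mathbb E\min(g^2,a^2)}{a}\approx0.53.$$

THEOREM 3.3. *Along any sequence of parameters with $(1+\rho)/\kappa=o(\sqrt{\rho s})$,*

$$\mathcal I(\rho)=(c_*+o(1))\sqrt{\rho s}.$$

*In particular, this holds when $\kappa$ and $\rho>0$ are fixed and $p\to\infty$.*

The extremal design has equal columns, but repeated columns are not necessary for a polynomial loss.

PROPOSITION 3.1. *Let $p\ge7$, $s\ge n\log p$ and $\rho>0$. Every nonzero standardized design with $XX^T$ proportional to $I_n$ has a scalar multiple for which*

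$$R(\widehat\beta_\rho)\ge c\sqrt{\rho s/(n\log p)}\;R^*.$$

**4. Retuning and the log-sum function.** One may hope to remove the loss by choosing $\rho$ from the data, or by using the log-sum penalty

$$t^2+\rho\,\frac{\log(1+t/\tau)}{\log(1+1/\tau)},\qquad t=|b_j|,\tag{4.1}$$

with a well-chosen $\tau>0$. We treat all such proposals together.

Let $\mathcal P_0$ be the class of nondecreasing functions $P:[0,\infty)\to[0,\infty)$ with $P(0)=0$. Let $\mathcal P_1$ be the class of functions $t^2+f(t)$ with $f\in\mathcal P_0$. A measurable $\widehat\beta$ is a *$\mathcal P_i$-estimator* if, for each outcome, it is a global minimizer of

$$\|y-Xb\|^2+\sum_{j=1}^pP(|b_j|)\tag{4.2}$$

for some $P\in\mathcal P_i$. The function $P$ may depend on $X$, on $y$ and even on $\beta$.

The class $\mathcal P_1$ covers (1.2) and (4.1), with $\rho$ and $\tau$ selected by cross validation, by Bayes factors or by any other rule. The class $\mathcal P_0$ also allows the ridge weight to be retuned, and it contains the lasso, the elastic net, SCAD and MCP. Put

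$$\ell=\log\Big(e+\frac1{\kappa\sqrt s}\Big),\qquad\Psi_1=\min\Big\{\frac1\kappa,\ \ell+\sqrt{s\ell}\Big\},\qquad\Psi_0=\min\Big\{\frac1\kappa,\ \log p\Big\}.$$

THEOREM 4.1. *For $i\in\{0,1\}$ there is a standardized design on which every $\mathcal P_i$-estimator satisfies $R(\widehat\beta)\ge c\Psi_iR^*$. The common norm of the columns may be any sufficiently large number.*

Both bounds are attained without using $y$ to select the penalty.

THEOREM 4.2. *(a) There is a choice $\rho\in\{0,4\ell\}$, depending only on $(\kappa,p)$, such that $R(\widehat\beta_\rho)\le C\Psi_1R^*$ for every $X$.*

*(b) For every $X$, one of the penalties $P(t)=t^2/\kappa$ and $P(t)=8(\log p)\,\mathbb I(t\ne0)$, chosen from $X$ and $\kappa$ alone, gives $R(\widehat\beta)\le C\Psi_0R^*$.*

The maximum of $\Psi_1$ over $\kappa$ has order $p^{1/3}$. Indeed, let $v=\kappa p^{1/3}$. For $v\ge1$ we have $\Psi_1\le1/\kappa\le p^{1/3}$, with equality at $v=1$. For $v<1$ we have $\ell\le\log(e+p)$ and $s\ell=p^{2/3}v\log(e+v^{-3/2})\le Cp^{2/3}$.

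Thus, in the worst case, no log-sum function improves on a suitably tuned $l_0$ norm by more than a constant factor. To get below $p^{1/3}$ for all $\kappa$, one must change the ridge term that the prior supplies.

**5. Connection with other approaches.** The closest work is that of Turek et al. [12]. For the same type of prior and a unitary design, they compared the posterior mean and the most probable model with the oracle who knows $S$. They obtained factors logarithmic in the inverse prior odds, adjusted for shrinkage. On such designs the most probable model gives (1.2) with a shifted $\rho$. Their bounds rely on a reduction to scalar shrinkage, which is not available for general $X$.

Birgé and Massart [3] and Abramovich and Grinshtein [1] proved oracle inequalities for $l_0$-type penalties on general designs, and Mazumder et al. [10] proved prediction bounds for subset selection with added shrinkage. These results concern a fixed $\beta$ and do not use the Bayes risk of the design as a benchmark.

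Barbieri et al. [2] studied repeated columns and observed that, under independent slabs, the best predictive model depends on how many copies it contains. That observation is the qualitative origin of our examples. Gribonval [8] explained more generally why a good penalty need not be the negative logarithm of the prior. To our knowledge, none of the three rates in Section 1 was known.

Several tools in the proofs come from elsewhere. The convex relaxation (A.1) is due to Pilanci et al. [11], and Lemma A.1 combines it with Maurey's sampling argument. Lemma A.2 adapts the leave-one-out argument for leverage scores of Cohen et al. [5]. The exponential bound in Lemma A.3 is in the spirit of Vitale [13]. Appendix D uses the volume sampling identity of Deshpande et al. [6].

**6. Concluding remarks.** The joint mode can predict polynomially worse than the posterior mean even when the prior is correct. Theorems 4.1 and 4.2 give the order of the best repair that a nondecreasing coordinatewise penalty can make.

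Our results concern global minimizers. They do not describe a local solution at which majorization–minimization may stop, or the mode of the marginal posterior over models. We have not determined the leading constant outside the range of Theorem 3.3, and the exponents in Theorem 3.2 differ by an arbitrarily small $\eta$.

## APPENDIX A: PROOF OF THEOREM 3.1

Define the convex function

$$\psi(t)=\inf_{0<z\le1}\Big(\frac{t^2}z+\rho z\Big)=\begin{cases}2\sqrt\rho\,|t|,&|t|\le\sqrt\rho,\\ t^2+\rho,&|t|>\sqrt\rho.\end{cases}\tag{A.1}$$

It satisfies

$$\max(t^2,2\sqrt\rho|t|)\le\psi(t)\le t^2+\min\{\rho\,\mathbb I(t\ne0),\,2\sqrt\rho|t|\}.$$

For $\mu\in\mathbb R^n$, let $A(\mu)=\min_b\{\|\mu-Xb\|^2+\|b\|^2+\rho\|b\|_0\}$.

LEMMA A.1. *If $b$ is supported in $T$ and $0<\alpha\le1$, then*

$$A(\mu)\le\|\mu-Xb\|^2+(1+\alpha)\sum_j\psi(b_j)+2\rho\,d(T)/\alpha.$$

*Proof.* The case $\rho=0$ is immediate, so let $\rho>0$. Choose $U\subseteq T$ to maximize $(1+\alpha)^{-|U|}\det K_U$. Adding one index shows that $x_j^TK_U^{-1}x_j\le\alpha$ for $j\in T\setminus U$. Removing one index shows that $h_j(U)\ge\alpha/(1+\alpha)$ for $j\in U$. Hence $|U|\le2d(T)/\alpha$.

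For $j\notin U$ with $b_j\ne0$, put $z_j=\min(1,|b_j|/\sqrt\rho)$. Independently over these $j$, let $b_j'=b_j/z_j$ with probability $z_j$, and $b_j'=0$ otherwise. Put $b_j'=0$ for the other $j\notin U$. Then

$$\mathbb E[b_j'^2+\rho\,\mathbb I(b_j'\ne0)]=\psi(b_j),\qquad j\notin U.$$

Let $e=\sum_{j\notin U}(b_j-b_j')x_j$ and $b_U'=b_U+X_U^TK_U^{-1}e$. Then $\mathbb Ee=0$ and $\mu-Xb'=\mu-Xb+K_U^{-1}e$, so

$$\mathbb E\big[\|\mu-Xb'\|^2+\|b_U'\|^2\big]=\|\mu-Xb\|^2+\|b_U\|^2+\mathbb E\,e^TK_U^{-1}e.$$

By independence, the last term is at most $\alpha\sum_{j\notin U}\operatorname{Var}(b_j')\le\alpha\sum_j\psi(b_j)$. Adding the penalty outside $U$ and the cost $\rho|U|$, and using $b_j^2\le\psi(b_j)$ on $U$, proves the lemma. □

LEMMA A.2. *There is a subspace $V$ such that the distances $\delta_j=\operatorname{dist}(x_j,V)$ satisfy*

$$\dim V+\kappa\sum_j\min(1,\delta_j^2)\le5D.$$

*Proof.* Let $V$ be spanned by the eigenvectors of $X_SX_S^T$ with eigenvalue above $1$. Then $\dim V\le2d(S)$, and $\delta_j^2\le2l_j$ with $l_j=x_j^TK_S^{-1}x_j$. We have $h_j(S)=l_j$ for $j\in S$, and $h_j(S)=l_j/(1+l_j)$ otherwise. In both cases $\min(1,2l_j)\le3h_j(S)$. By (2.2), the claimed inequality holds in expectation, and hence for some value of $S$. □

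The next lemma uses the dual form of the Gaussian transportation inequality, due to Bobkov and Götze [4]. It states that, if $\varepsilon$ is standard normal and $F$ is continuous with $\mathbb E|F(\varepsilon)|<\infty$, then

$$\mathbb E\exp\Big(\inf_z\big\{F(z)+\tfrac12\|z-\varepsilon\|^2\big\}\Big)\le\exp\mathbb EF(\varepsilon).\tag{A.2}$$

LEMMA A.3. *Fix $\mu\in\mathbb R^n$, $u\in(0,1)$, a subspace $V$, and a set $J$ on which $\delta_j=\operatorname{dist}(x_j,V)\le1$. Let*

$$Z=\sup_b\big\{2\varepsilon^T(Xb-\mu)-u\|Xb-\mu\|^2-\|b_J\|^2-\rho\|b\|_0\big\}.$$

*Then, with $C_u$ depending only on $u$,*

$$\mathbb EZ\le C_u\Big\{\dim V+e^{-u^2\rho/2}\Big(p-|J|+\sum_{j\in J}\delta_j^2\Big)\Big\}.$$

*Proof.* For $T\subseteq J^c$, let $\Pi_T$ be the projection onto $V+\operatorname{span}(X_T)$, and let $v_T(b_J)=(I_n-\Pi_T)(X_Jb_J-\mu)$. Define

$$Z_T=\sup_{b_J}\big\{2\varepsilon^Tv_T-u\|v_T\|^2-\|b_J\|^2-\rho\|b_J\|_0\big\}.$$

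Taking $T$ to be the support of $b$ outside $J$, and maximizing freely over the range of $\Pi_T$, gives

$$Z\le\max_{T\subseteq J^c}\big\{u^{-1}\|\Pi_T\varepsilon\|^2-\rho|T|+Z_T\big\}.\tag{A.3}$$

The variables $Z_T$ and $\Pi_T\varepsilon$ are independent. Apply (A.2) to

$$\begin{aligned}F(z)&=\frac u2\sup_{b_J}\big\{2z^Tv_T-\|b_J\|^2-\rho\|b_J\|_0\big\}\\&=-uz^T(I_n-\Pi_T)\mu+\frac u2\sum_{j\in J}\big([z^T(I_n-\Pi_T)x_j]^2-\rho\big)_+.\end{aligned}$$

Exchanging the infimum and the supremum shows that the infimum in (A.2) is at least $uZ_T/2$. Since $\delta_j\le1$ and $\mathbb E(g^2-\rho)_+\le2e^{-\rho/2}$, we have $\mathbb EF(\varepsilon)\le uM/2$, where $M=2e^{-\rho/2}\sum_{j\in J}\delta_j^2$. Therefore $\mathbb Ee^{uZ_T/2}\le e^{uM/2}$, and Jensen's inequality gives $\mathbb Ee^{u^2Z_T/2}\le e^{u^2M/2}$.

Now (A.3) and the chi-squared moment generating function yield

$$\mathbb Ee^{u^2Z/2}\le e^{u^2M/2}(1-u)^{-(\dim V)/2}\Big(1+\frac{e^{-u^2\rho/2}}{\sqrt{1-u}}\Big)^{p-|J|}.$$

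Taking logarithms and applying Jensen's inequality again completes the proof. □

*Proof of Theorem 3.1.* Take $u=\sqrt{1-\eta}$, the subspace of Lemma A.2, and $J=\{j:\delta_j\le1\}$. Let $b^\circ$ attain $A(\mu)$. Comparing the objective (1.2) at $\widehat\beta_\rho$ and at $b^\circ$ gives

$$(1-u)\|X\widehat\beta_\rho-\mu\|^2\le A(\mu)-2\varepsilon^T(Xb^\circ-\mu)+Z.\tag{A.4}$$

The middle term has mean zero. By Lemmas A.2 and A.3, applied conditionally on $\beta$,

$$\mathbb EZ\le C_\eta\big(1+\kappa^{-1}e^{-(1-\eta)\rho/2}\big)D.$$

To bound $A(\mu)$, let $b$ equal $X_S^TK_S^{-1}\mu$ on $S$ and zero elsewhere. Then $\|\mu-Xb\|^2+\|b\|^2=\mu^TK_S^{-1}\mu$, which has conditional mean $d(S)$ given $S$. Using Lemma A.1 with $\alpha=1$, and $\|b\|_1\le\sqrt{|S|}\,\|b\|$, we obtain

$$\mathbb E[A(\mu)\mid S]\le2(1+\rho)d(S)+4\sqrt{\rho|S|d(S)}.$$

If $d(S)<1/2$, the last term can be dropped, because $A(\mu)\le\|\mu\|^2$ and (2.4) applies. Otherwise $\sqrt{d(S)}\le\sqrt2\,d(S)$. The Cauchy–Schwarz inequality and (2.3) therefore give

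$$\mathbb EA(\mu)\le2(1+\rho)D+C\sqrt{\rho s}\,\min(\sqrt D,D).$$

Substitution in (A.4) proves (3.1). □

## APPENDIX B: PROOFS OF THEOREM 3.2 AND PROPOSITION 3.1

We use three elementary facts. First, if $N$ is binomial with mean $m\ge1/5$, the Paley–Zygmund and Markov inequalities give

$$\mathbb P(m/2\le N\le48m)\ge1/48.\tag{B.1}$$

Second, since $\psi(t)\ge2\sqrt\rho|t|$, the objective (1.2) is at least $\|y\|^2+\|Xb\|^2+2(\sqrt\rho-\|X^Ty\|_\infty)\|b\|_1$. Consequently,

$$\|X^Ty\|_\infty\le\sqrt\rho\quad\Longrightarrow\quad X\widehat\beta_\rho=0.\tag{B.2}$$

Third, for the design $aI_N$ with $N$ fixed,

$$\limsup_{a\to\infty}R^*\le\kappa N.\tag{B.3}$$

To see this, estimate $\mu_j$ by $y_j\mathbb I(|y_j|>a^{1/4})$. The risk at an inactive coordinate tends to zero. At an active coordinate, $\mathbb P(|y_j|\le a^{1/4}\mid\varepsilon_j)\le a^{-3/4}$, so the risk is at most $1+(2a^{1/2}+2)a^{-3/4}$.

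*Proof of Theorem 3.2.* The upper bound follows from (3.1) and (2.1). Also $\mathcal I(\rho)\ge1$.

For $X=aI_p$, the fitted value is $a^2y_j/(1+a^2)$ when $a^2y_j^2/(1+a^2)>\rho$, and is zero when the reverse inequality holds. Letting $a\to\infty$ and using (B.3),

$$\mathcal I(\rho)\ge\frac{1-\kappa}\kappa\,\mathbb E\big[g^2\mathbb I(g^2>\rho)\big]\ge c\kappa^{-1}e^{-\rho/2}.$$

Next let $\nu=\max(\rho,\sqrt{\rho s})$. We may assume that $\nu\ge1$. Take $n=1$, with every entry of $X$ equal to $\sqrt{\nu/s}$. The estimator $y$ of $\mu$ has risk $1$, so $R^*\le1$. By (B.1), the event

$$\sqrt\nu/4\le|\mu|\le\sqrt\nu/2,\qquad|\varepsilon|\le1/4$$

has probability at least $c$, and on it $y^2<\nu$. If $\nu=\rho$, any nonzero $b$ costs more than $y^2$. If $\nu=\sqrt{\rho s}$, then (B.2) applies. In both cases the fitted value is zero, so $R(\widehat\beta_\rho)\ge c\nu$.

For the last assertion, take a block diagonal design made of $m$ such rows, each with $p/m$ columns and with $s/m$ in place of $s$. The objective separates over the blocks, and the risks add. □

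*Proof of Proposition 3.1.* Scale $X$ so that $\|x_j\|^2=\theta=\{\rho n/(50s\log p)\}^{1/2}$. We may assume that $\theta s/n\ge1$, since otherwise $R(\widehat\beta_\rho)\ge R^*$ suffices.

The variable $W_j=\theta^{-2}\sum_{k\in S}(x_j^Tx_k)^2$ is a sum of independent terms in $[0,1]$, with mean $s/n\ge\log p$. Chernoff's bound gives $\mathbb P(W_j>6s/n)\le2^{-6s/n}\le p^{-4}$. Given $S$ with $W_j\le6s/n$, the variable $x_j^Ty$ is centered normal with variance at most $\theta+6\theta^2s/n\le7\rho/(50\log p)$. It therefore exceeds $\sqrt\rho$ in absolute value with probability at most $p^{-3}$.

By (B.2), the fitted value is zero with probability at least $1-2p^{-2}$. Since $\mathbb E\|\mu\|^2=s\theta$ and $\mathbb E\|\mu\|^4\le6s^2\theta^2$, the Cauchy–Schwarz inequality gives

$$R(\widehat\beta_\rho)\ge s\theta(1-\sqrt{12}/p)\ge s\theta/2.$$

As $R^*\le n$, the result follows. □

## APPENDIX C: PROOF OF THEOREM 3.3

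We first solve a one-dimensional extremal problem.

LEMMA C.1. *Let $t$ have the chi distribution with $m\ge1$ degrees of freedom. If $0\le w\le B$ and $w(x)/x$ is nonincreasing on $(0,\infty)$, then*

$$\mathbb E\Big[2tw(t)-2\int_0^tw(x)\,dx\Big]\le c_*mB.$$

*Proof.* Let $f$ and $\bar F$ be the density and the survival function of $t$. The left side equals $2\int_0^\infty w(x)k(x)\,dx$, where $k(x)=xf(x)-\bar F(x)$. The ratio

$$\frac{\bar F(x)}{xf(x)}=\int_1^\infty v^{m-1}e^{-x^2(v^2-1)/2}\,dv$$

decreases from $\infty$ to $0$. Thus $k$ is negative before some point $x_0$ and positive after it.

If $w(x_0)=0$, then $w$ vanishes after $x_0$ and the integral is nonpositive. Otherwise put $a=Bx_0/w(x_0)$ and $w^*(x)=B\min(x/a,1)$. We have $w\ge w^*$ before $x_0$ and $w\le w^*$ after it. Replacing $w$ by $w^*$ therefore does not decrease the integral. For $w^*$, the left side is

$$B\,\mathbb E\min(t^2,a^2)/a\le Bm\,\mathbb E\min(g^2,a^2)/a\le c_*mB.\qquad\square$$

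*Proof of Theorem 3.3.* The assumption implies that $\rho s\to\infty$, $s\to\infty$ and $\rho/s\to0$. We prove the upper bound in three steps, with $\alpha\in(0,1/12]$ fixed.

*Step 1: splitting the signal.* Condition on $S$. Let $\mu_1$ be the projection of $\mu$ onto the eigenvectors of $X_SX_S^T$ with eigenvalue above $1/\alpha$, and let $m$ be their number. Put $\mu_2=\mu-\mu_1$. The two parts are conditionally independent, and

$$m\le(1+\alpha)d(S),\qquad\mathbb E\|\mu_2\|^2\le2D/\alpha.\tag{C.1}$$

If $m\ge1$, then $\mu_1=tX_S\theta$, where $t$ has the chi distribution with $m$ degrees of freedom and $\theta$ is an independent unit vector. If $m=0$, the quantities $\bar b$, $r$ and $H$ below are zero.

*Step 2: the relaxed noiseless problem.* Let $\bar b$ minimize $\|\mu_1-Xb\|^2+\sum_j\psi(b_j)$. Let $H$ be the minimum value, and put $r=\mu_1-X\bar b$ and $w=r^TX_S\theta$. For fixed $(S,\theta)$, we regard these as functions of $t$.

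As a function of $\mu_1$, the value $H$ is the Moreau envelope of a convex function and has gradient $2r$. Hence $H(0)=0$ and $H'(t)=2w(t)$. By (A.1),

$$H(t)=\inf_{z\in(0,1]^p}\Big\{t^2(X_S\theta)^T\big(I_n+X\operatorname{diag}(z)X^T\big)^{-1}X_S\theta+\rho\sum_jz_j\Big\}.$$

This is nondecreasing and concave in $t^2$. Therefore $w\ge0$ and $w(t)/t$ is nonincreasing.

The optimality conditions $2x_j^Tr\in\partial\psi(\bar b_j)$ give

$$(x_j^Tr)^2\le\rho+\bar b_j^2,\qquad\bar b_jx_j^Tr\ge\max\{\bar b_j^2,\psi(\bar b_j)/2\}.$$

Since $tw=\|r\|^2+\sum_j\bar b_jx_j^Tr$, it follows that

$$\|r\|^2\le2tw-H,\qquad w^2\le\|X_S^Tr\|^2\le\rho|S|+\|\bar b\|^2\le\rho|S|+tw.$$

In particular, $w\le\sqrt{\rho|S|}+t$.

Write $w=(w-t)_++\min(w,t)$. The first part satisfies Lemma C.1 with $B=\sqrt{\rho|S|}$. The second contributes at most $2t^2$ to $2tw-H$. Also $H\le2t\sqrt{\rho|S|}+t^2$, and the conditional means of $t$ and $t^2$ are at most $m$. By (C.1) and (2.3),

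$$\mathbb E\|r\|^2\le(1+\alpha)D\big(c_*\sqrt{\rho(s+1)}+2\big),\qquad\mathbb EH\le2D\big(2\sqrt{\rho(s+1)}+1\big).\tag{C.2}$$

*Step 3: returning to the MAP estimator.* Define

$$G(b)=\|\mu_1-Xb\|^2+\|b\|^2+\rho\|b\|_0,\qquad\Gamma=G(\widehat\beta_\rho)-H,\qquad v=\widehat\beta_\rho-\bar b.$$

The function $G$ dominates the relaxed objective. Optimality of $\bar b$ and convexity of $\psi$ then give $\|Xv\|^2\le\Gamma$. In addition, $\|v\|^2\le2\|\widehat\beta_\rho\|^2+2\|\bar b\|^2\le2\Gamma+4H$.

Let $b^\circ$ minimize $G$. Lemma A.1 gives $G(b^\circ)\le(1+\alpha)H+2\rho d_p/\alpha$. Comparing (1.2) at $\widehat\beta_\rho$ and at $b^\circ$, we obtain

$$\Gamma\le\alpha H+2\rho d_p/\alpha+2(\varepsilon+\mu_2)^TXv+2(\varepsilon+\mu_2)^TX(\bar b-b^\circ).$$

The last term has mean zero, because $\bar b$ and $b^\circ$ depend only on $\mu_1$. Moreover,

$$\begin{aligned}2\mu_2^TXv&\le\Gamma/4+4\|\mu_2\|^2,\\2\varepsilon^TXv&\le\alpha(\|Xv\|^2+\|v\|^2)+\alpha^{-1}\varepsilon^TX(I_p+X^TX)^{-1}X^T\varepsilon.\end{aligned}$$

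The final quadratic form has mean $d_p$. The variable $\Gamma$ is integrable, since $G(\widehat\beta_\rho)\le2\|y\|^2+2\|\varepsilon+\mu_2\|^2$. Using $1/4+3\alpha\le1/2$, (C.1) and (2.2), we conclude that

$$\mathbb E\|Xv\|^2\le\mathbb E\Gamma\le10\alpha\,\mathbb EH+C(1+\rho)D/(\alpha\kappa).\tag{C.3}$$

Now $X\widehat\beta_\rho-\mu=Xv-r-\mu_2$. Minkowski's inequality, (C.1)–(C.3) and the assumption give

$$\limsup\ \sup_X\frac{R(\widehat\beta_\rho)}{D\sqrt{\rho s}}\le\big(\sqrt{(1+\alpha)c_*}+\sqrt{40\alpha}\big)^2.$$

Letting $\alpha\to0$ and using (2.1) proves the upper bound.

For the lower bound, let $a$ attain $c_*$. Take $n=1$, with every entry of $X$ equal to $x$, where $x^2=a^{-1}\sqrt{\rho/s}\to0$. Then $R^*\le1$.

With $k$ selected columns, the optimal residual is $y/(1+kx^2)$ and the objective is $y^2/(1+kx^2)+\rho k$. The objective is convex in $k$. Its minimizer over real $k\ge0$ satisfies $1+kx^2=\max(1,|y|x/\sqrt\rho)$, and the selected integer exceeds this $k$ by at most $1$. Therefore

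$$|y-X\widehat\beta_\rho|\ge\frac{\min(|y|,\sqrt\rho/x)}{1+x^2}.$$

Here $\rho/x^2=a\sqrt{\rho s}$, and $y^2/\sqrt{\rho s}$ converges in distribution to $g^2/a$. Since $\varepsilon^2/\sqrt{\rho s}\to0$, Fatou's lemma gives

$$\liminf R(\widehat\beta_\rho)/\sqrt{\rho s}\ge\mathbb E\min(g^2/a,a)=c_*.\qquad\square$$

## APPENDIX D: PROOFS OF THEOREM 4.1 AND THEOREM 4.2

*Proof of Theorem 4.1.* Every estimator has risk at least $R^*$. We may therefore assume that $\Psi_i$ exceeds a large absolute constant, so that $1/\kappa$ and $p$ are large.

The construction has parameters $q\ge1$ and $\nu\ge1$, chosen below so that $e^{-q}/\kappa\ge5$. After they are chosen, the common column norm $a$ is taken sufficiently large. The design is block diagonal with three blocks.

1. The first block is $aI_{N_1}$, where $N_1=\lfloor1/(4\kappa)\rfloor$.
2. The second has two rows, and its columns are $(\sqrt{a^2-x^2},\pm x)^T$, where $x^2=\nu/s$. It takes all columns not used by the other blocks. Each sign occurs between $p/5$ and $p/2$ times.
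3. The third has $N=\lceil\sqrt p\,\rceil$ columns and $N+1$ rows. Its first row has constant entries $\sqrt{a^2-1/N}$, and the remaining rows form $N^{-1/2}I_N$.

The Bayes risk of the first block is at most $1$ by (B.3). That of the second is at most $2$. That of the third is at most $1+\kappa$, as one sees by estimating the first mean by its observation and the others by zero. Hence $R^*\le5$.

A minimizer of (4.2) minimizes the objective of each block with the same $P$. For each block we give an event of probability at least $c$, on which the stated conclusion holds for all $P\in\mathcal P_0$ simultaneously. The three events are independent. Write $L=\|X\widehat\beta-\mu\|^2$.

*The first block.* Put $t_0=2\sqrt q/a$. We claim that, on an event of probability at least $c$,

$$P(t_0)<q/2\quad\Longrightarrow\quad L\ge e^{-q}/(600\kappa).\tag{D.1}$$

With probability at least $3/4$, no variable in this block is active. The number of its rows with $q\le\varepsilon_j^2\le4q$ is binomial with mean at least $0.33N_1e^{-q}\ge e^{-q}/(25\kappa)$. By (B.1), it is at least $e^{-q}/(50\kappa)$ with probability at least $c$.

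In such a row, the choice $b_j=\varepsilon_j/a$ has objective below $q/2$. Hence $(\varepsilon_j-a\widehat\beta_j)^2<\varepsilon_j^2/2$, which implies $a^2\widehat\beta_j^2\ge q/12$. Summing over these rows proves (D.1).

*The second block.* Define

$$\omega(P)=\inf\Big\{\sum_{j=1}^pP(t_j):\ t_j\ge0,\ \sum_jt_j\ge\sqrt s/2\Big\}.$$

We claim that, on an event of probability at least $c$,

$$\omega(P)>49\nu\quad\Longrightarrow\quad L\ge\nu/4.\tag{D.2}$$

Let $\beta_+$ and $\beta_-$ be the sums of the true coefficients over the two types of column, and define $\widehat\beta_\pm$ likewise. Take the event that $\beta_+$ and $-\beta_-$ lie in $[\sqrt s,2\sqrt s]$ and that the noise in the second row is at most $1$ in absolute value. It has probability at least $c$ by (B.1).

Suppose that $L<\nu/4$, and put $\Delta_\pm=\widehat\beta_\pm-\beta_\pm$. For $a^2\ge2x^2$, the two rows give $|\Delta_++\Delta_-|\le\sqrt s/2$ and $|\Delta_+-\Delta_-|\le\sqrt s/2$. Thus $\widehat\beta_+\ge\sqrt s/2$ and $\widehat\beta_-\le-\sqrt s/2$. The positive and the negative estimated coefficients in this block therefore each have total absolute value at least $\sqrt s/2$.

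Set to zero the coefficients of the sign with the smaller total. Shrink the others proportionally so that the sum over the block is unchanged. The first row is unaffected, and the penalty falls by at least $\omega(P)$. The new coefficients have $l_1$ norm $|\widehat\beta_++\widehat\beta_-|\le3\sqrt s/2$. The new residual in the second row is therefore at most $4\sqrt\nu+1+3\sqrt\nu/2\le7\sqrt\nu$ in absolute value. If $\omega(P)>49\nu$, the objective has decreased, which is a contradiction. This proves (D.2).

*The third block.* Put $t_1=\sqrt s/(4\log p)$. We claim that, if $s>p^{3/4}$, then on an event of probability at least $c$,

$$P(t_1)<(\log p)/4\quad\Longrightarrow\quad L\ge(\log p)/32.\tag{D.3}$$

Let $z=\sqrt{\log N}$, and index the last $N$ rows by their columns. Take the event that $\sum_j\beta_j^2\le N$ over this block, and that $\varepsilon_j\ge z$ and $\varepsilon_k\le-z$ for some two of these rows. Its probability is at least $1/2-o(1)$.

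Suppose that $L<z^2/16$. The residual is then at least $3z/4$ in row $j$ and at most $-3z/4$ in row $k$. Add $z\sqrt N/2$ to $\widehat\beta_j$ and subtract the same amount from $\widehat\beta_k$. The first row is unaffected, and the residual sum of squares falls by at least $z^2\ge(\log p)/2$.

Both new coefficients have absolute value at most $(1+3z/4)\sqrt N$, which is below $t_1$ for large $p$. The penalty therefore rises by at most $2P(t_1)<(\log p)/2$. This contradiction proves (D.3).

We now work on the intersection of the events and choose $q$ and $\nu$. Take $a\ge4$ so large that $pt_0\le\sqrt s/4$. In the definition of $\omega(P)$, the terms with $t_j\ge t_0$ then have sum at least $\sqrt s/4$.

*The class $\mathcal P_1$.* Let $q=\max(1,\ell/2)$ and $\nu=\max(q,\sqrt{sq})/200$. Then $\nu\ge c\Psi_1$. We also have $e^{-q}/\kappa\ge c\Psi_1$. This is clear if $\ell\le2$. If $\ell>2$, then $1/(\kappa\sqrt s)\ge e^\ell/2$, so

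$$e^{-q}/\kappa\ge e^{\ell/2}\sqrt s/2\ge(\ell+\sqrt{s\ell})/4.$$

In particular, the requirements on $q$ and $\nu$ hold.

If $P(t_0)<q/2$, apply (D.1). Otherwise $P(t)\ge t^2+q/4$ for $t\ge t_0$, because $t_0^2\le q/4$. Hence

$$\omega(P)\ge\min_{k\ge1}\Big(\frac s{16k}+\frac{kq}4\Big)\ge\frac{\max(q,\sqrt{sq})}4=50\nu,$$

and (D.2) applies. In both cases $L\ge c\Psi_1$.

*The class $\mathcal P_0$ with $1/\kappa\ge p^{1/4}$.* Let $q=\frac12\log(1/\kappa)$ and $\nu=q/100$. Either (D.1) applies, or $\omega(P)\ge P(t_0)\ge50\nu$ and (D.2) applies. In both cases $L\ge c\log(1/\kappa)\ge c\log p$.

*The class $\mathcal P_0$ with $1/\kappa<p^{1/4}$.* Here $s>p^{3/4}$. Let $q=1$ and $\nu=(\log p)/200$. If neither (D.1) nor (D.3) applies, then $P(t_0)\ge1/2$ and $P(t_1)\ge(\log p)/4$. Any family in the definition of $\omega(P)$ has either a term of size at least $t_1$, or at least $\log p$ terms of size at least $t_0$. Thus $\omega(P)\ge(\log p)/4=50\nu$, and (D.2) applies. In all cases $L\ge c\Psi_0$.

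Taking expectations and using $R^*\le5$ completes the proof. □

*Proof of Theorem 4.2.* For (a), apply Theorem 3.1 with $\eta=1/2$. The choice $\rho=0$ gives risk at most $CD/\kappa$. For $\rho=4\ell$ we have $\kappa^{-1}e^{-\rho/4}\le\sqrt s$, so the risk is at most $C(\ell+\sqrt{s\ell})D$. Take the better of the two bounds and use (2.1).

For (b), note that $\mathbb E\mu\mu^T=\kappa XX^T$. The penalty $t^2/\kappa$ therefore gives the best linear estimator, whose risk is

$$\operatorname{tr}\{\kappa XX^T(I_n+\kappa XX^T)^{-1}\}\le\min\{d_p,\ \kappa\operatorname{tr}(XX^T)\}.$$

By (2.2), this is at most $D/\kappa$. If $d_p<1/2$, it is at most $2D$ by (2.4) and (2.2). It remains to bound the risk of the $l_0$ penalty by $CD\log p$ when $d_p\ge1/2$. In that case $D\ge1/(2p)$.

Given $S$, draw $T\subseteq S$ independently of $\beta_S$, with probability $\det(X_T^TX_T)/\det K_S$. Differentiating the identity

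$$\sum_{T\subseteq S}t^{|T|}\det(X_T^TX_T)=\det(I_n+tX_SX_S^T)$$

at $t=1$ gives $\mathbb E[|T|\mid S]=d(S)$. For $j\notin T$,

$$\operatorname{dist}(x_j,\operatorname{span}X_T)^2\det(X_T^TX_T)=\det(X_{T\cup\{j\}}^TX_{T\cup\{j\}}).$$

Summing over $T\subseteq S$ and $j\in S\setminus T$ shows that the conditional mean of $\operatorname{dist}(\mu,\operatorname{span}X_T)^2$ given $S$ is also $d(S)$. Hence

$$\mathbb E\min_b\{\|\mu-Xb\|^2+\rho\|b\|_0\}\le(1+\rho)D.$$

Repeat the comparison (A.4) without the ridge term. Use Lemma A.3 with $V=\{0\}$, $J=\varnothing$, $u^2=1/2$ and $\rho=8\log p$. The risk is at most

$$C\{(1+\rho)D+pe^{-\rho/4}\}=C\{(1+\rho)D+1/p\}\le CD\log p.$$

Together with (2.1), this proves (b). □
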